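# When Is the Square Wave Perceptron Collision Resistant?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collision of a perceptron is a pair of binary weight vectors that label a random dataset identically. For a square-wave activation of period $2\delta$, Benedetti et al. predicted an overlap gap among collisions from an annealed computation with a symmetry ansatz, and proposed the network as a hash function. We locate the thresholds of this model rigorously. As $\delta\to0$, we determine the $m$-overlap gap threshold to leading order in $m$, and it lies strictly below the predicted one. We also compute the threshold for the existence of collisions, which refutes the conjecture that the annealed bound is always exact. For small fixed $\delta$, a finer gap shows that stable algorithms fail above constraint density $C\delta^2\log(1/\delta)$, however small the relative distance between the two inputs. A linear-time attack succeeds below $c\delta^2\log(1/\delta)$, so this order is optimal.

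---

A binary perceptron uses weights $x\in\{\pm1\}^N$ to label $P$ data points, the rows of a matrix $A$. We take $A$ with independent standard Gaussian entries and let $N\to\infty$ with $P=\lfloor\alpha N\rfloor$. The *square wave perceptron* (SWP) is the map
$$f_A(x)=\operatorname{sgn}\sin(\pi h(x)),\qquad h(x)=\frac{Ax}{\delta\sqrt N},\tag{1}$$
with the activation applied to each coordinate. A *collision* is a pair $x\ne y$ with $f_A(x)=f_A(y)$, and its *internal overlap* is $q=x^\top y/N$. For $\alpha<1$ the map compresses its input, so it is a useful hash function if collisions are hard to find.

Benedetti et al. [1] argued for such hardness through the multi overlap gap property ($m$-OGP). This property forbids $m$ solutions from lying at certain mutual distances, and its variants obstruct stable algorithms [2,3]. Let $H_B(q)$ be the entropy, in nats, of a sign with mean $q$. In the *strong hashing limit*, where $\delta\to0$ after $N\to\infty$, they obtained the annealed thresholds
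$$\alpha_c^{\rm a}(q)=1+\frac{H_B(q)}{\log2},\qquad \alpha^{m,\rm a}_{\rm OGP}(q)=\frac{\log2+H_B(q)}{\log(1+m)}\tag{2}$$
for the existence of collisions and for the $m$-OGP. They conjectured that the first is exact. The second relies on a symmetry ansatz when $m>2$. Their OGP thresholds at $\delta>0$ are numerical and diverge as $q\to1$.

The closest rigorous result is due to the same authors [4]. They prove an OGP, and a lower bound for online algorithms, for a different activation in which every neuron has independent random thresholds. Their proof uses this randomness, and they leave low-degree algorithms open. The inversion problem for the SWP is studied in [5].

For the symmetric perceptron with margin $\kappa$, an OGP holds at density of order $\kappa^2\log(1/\kappa)$ [3], and an online algorithm reaches order $\kappa^2$ [6]. Replica computations for that model indicate that annealed OGP estimates need not be tight [7]. A general theory of Lipschitz algorithms for perceptron-type problems is developed in [8].

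## I. Summary of Contributions

| Threshold | Prediction of [1] | Proved here |
|---|---|---|
| Existence, $\delta\to0$ | $\alpha_c^{\rm a}(q)$ | Exact formula, smaller when $\lvert q\rvert>q_\star\approx0.889$ |
| $m$-OGP, $\delta\to0$, large $m$ | $\dfrac{H_B+\log2}{\log m}$ | $\dfrac{H_B+\frac{1+\lvert q\rvert}2\log2}{\log m}$, with matching bounds |
| Hardness, fixed small $\delta$ | Numerical, diverges as $q\to1$ | $\Theta(\delta^2\log(1/\delta))$, uniformly in $q<1$ |

Section II treats existence. Section III contains the two main results, on the $m$-OGP and on stable algorithms. Section IV applies them to hashing, and Section V gives the matching attack. All proofs are in the Supplemental Material (SM).

Several tools are adapted from earlier work. The use of symmetry in the second moment follows [9]. Forbidden "ladders" extracted from a path of instances appear in [10,11]. The joint treatment of success and stability along the path is an idea of Huang and Sellke [12]. Confining a random walk by discarding steps follows Smirnov and Vershynin [13].

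## II. The Threshold for the Existence of Collisions

For a pair $(x,y)$ put $s=(x+y)/2$ and $d=(x-y)/2$. These vectors have entries in $\{0,\pm1\}$ and complementary supports. The support of $d$ has size $\rho N$, where $\rho=(1-q)/2$. Define the *phase* $\Lambda(t)=2\operatorname{dist}(t,\mathbb Z)\in[0,1]$. Since $\sin\pi(S+D)\sin\pi(S-D)=\sin^2\pi S-\sin^2\pi D$, almost surely
$$f_A(x)=f_A(y)\iff \Lambda(h_\mu(d))<\Lambda(h_\mu(s))\quad\text{for all }\mu\le P.\tag{3}$$

By "overlap $q$" we mean a fixed sequence of attainable overlaps tending to $q$. Let $\alpha_c(q,\delta)$ be the infimum of the densities at which, with high probability (w.h.p.), no collision has overlap $q$.

**Theorem 1.** *For $|q|<1$,*
$$\lim_{\delta\to0}\alpha_c(q,\delta)=\min_{0<u\le1}\frac{\log2+H_B(q)-(1-u)\frac{1+|q|}2\log2}{\log(1+u)}.\tag{4}$$
*This equals $\alpha^{\rm a}_c(q)$ if and only if $\alpha^{\rm a}_c(q)\ge(1+|q|)\log2$, that is, $|q|\le q_\star\approx0.889$.*

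As $q\to1$, the right side of (4) tends to $\log 2$, while the annealed value tends to $1$. For $q>q_\star$ the first moment is dominated by vectors $d$ with unusually small phases, and there are too few sparse vectors for those phases to occur. This is the condensation mechanism of generalized random energy models [14].

## III. Barriers to Finding Collisions

### A. The multi overlap gap in the strong hashing limit

The *external overlap* of two collisions $(x_a,y_a)$ and $(x_b,y_b)$ is
$$\frac{x_a^\top x_b+y_a^\top y_b}{2N}=\frac{s_a^\top s_b+d_a^\top d_b}{N}.\tag{5}$$
As in [1], the $m$-OGP holds if, for some $0\le p_1<p_2\le1$, w.h.p. there are no $m$ collisions of internal overlap $q$ whose pairwise external overlaps all lie in $[p_1,p_2]$. Let $\alpha^m_{\rm OGP}(q,\delta)$ be the infimum of the densities where it holds, and set
$$H_*(q)=H_B(q)+\tfrac{1+|q|}2\log2 .$$

**Theorem 2.** *Fix $|q|<1$.*

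*(a) If $m\geq2$ and $\alpha m\,e^{-H_*/\alpha}\ge72$, the $m$-OGP holds for all small enough $\delta$.*

*(b) Let $0<\gamma<1$. If $m$ is large enough and $\alpha\le(1-\gamma)H_*/\log m$, the $m$-OGP fails for all small enough $\delta$.*

*Hence the upper and lower limits of $\alpha^m_{\rm OGP}(q,\delta)$ as $\delta\to0$ both equal*
$$(1+o(1))\,\frac{H_*(q)}{\log m}\qquad(m\to\infty).\tag{6}$$

No ansatz is used. The numerator in (6) is smaller than the one in (2) by $\frac{1-|q|}2\log2$, a reduction of one quarter at $q=0$.

The constant has a direct meaning. For $q\ge0$, many nearby collisions can share one vector $s$, provided its phases are within about $1/m$ of $1$. This has probability about $m^{-P}$, and there are $e^{NH_*+o(N)}$ candidates for $s$. The annealed count also includes the signs of $d$, which do not help in finding such an $s$.

### B. Hardness at finite $\delta$

By Theorem 2(b), in the strong hashing limit the external overlap reveals a gap at small $\alpha$ only with $e^{\Theta(1/\alpha)}$ collisions. We get a stronger obstruction by following one vector at a time.

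If $q\le1-72\delta^2$, one of the four vectors $x,y,s,d$ of a collision must have biased phases. The SM shows that w.h.p. there is no sequence of $k=O(1/\alpha)$ vectors with the same bias, each at normalized distance between $3\delta$ and $6\delta$ from the span of its predecessors. For $q$ closer to $1$, we find a bias at a finer scale and apply the same argument there.

Write $|v|=\|v\|_2/\sqrt N$. An *algorithm* is a measurable, possibly randomized, map $\mathcal A:\mathbb R^{P\times N}\to\mathbb R^{2N}$. Given $q$ and a tolerance $\xi$, define:

- $p_{\rm succ}$, the probability that some collision of overlap at most $q$ lies within distance $\xi$ of $\mathcal A(A)$.
- $p_{\rm unst}(\eta)=\Pr[\,|\mathcal A(A)-\mathcal A(A')|>\xi\,]$. Here $A'=e^{-\eta}A+\sqrt{1-e^{-2\eta}}\,B$, the matrix $B$ is an independent copy of $A$, and both runs use the same coins.

**Theorem 3.** *There are absolute constants $C_0,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, $\alpha\ge C_0\delta^2\log(1/\delta)$ and $q<1$. Then there are $\xi,c,C>0$ such that, for all large $N$, all algorithms and all $\eta\in(0,1]$,*
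$$p_{\rm succ}\le C\sqrt{p_{\rm unst}(\eta)}+Ce^{-c\eta N}.\tag{7}$$
*If $q\le1-72\delta^2$, one can take $\xi=\delta$.*

The constants $\xi,c,C$ may depend on $\alpha,\delta,q$, but the required density does not depend on $q$.

**Corollary.** *Under the same hypotheses:*

*(i) If $L\ge1$ and $|\mathcal A(A_1)-\mathcal A(A_2)|\le L\|A_1-A_2\|_{\rm op}/\sqrt N$ for all $A_1,A_2$, then $p_{\rm succ}\le C'e^{-c'N/L^2}$.*

*(ii) If $\mathcal A$ is a polynomial of degree $o(N)$ with $\mathbb E|\mathcal A(A)|^2=O(1)$, then $p_{\rm succ}\to0$.*

## IV. Hash Functions from the Square Wave Perceptron

The hash function of [1] encodes its input with an error-correcting code and then applies $f_A$. In their analysis the distance of the code has to be balanced against the divergence of the OGP curve at $q=1$.

Theorem 3 removes this trade-off. Take any code of rate $R$ and relative distance $\rho_0>0$. A collision of the composed function is a collision of $f_A$ with overlap at most $1-2\rho_0$. So (7) applies at $\alpha=C_0\delta^2\log(1/\delta)$, with stability measured on the pair of codewords. By the Gilbert–Varshamov bound, $R$ can be arbitrarily close to $1$. The compression ratio $\alpha/R$ is then $O(\delta^2\log(1/\delta))$.

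## V. A Matching Algorithmic Attack

By (3), it is enough to make every phase of $d$ smaller than $1/2$ and every phase of $s$ larger than $1/2$. Because the activation is periodic, no field has to move far. Our algorithm starts from a fixed pair and flips $O(\delta^2N)$ coordinates, chosen by a Metropolis rule. It can afford to reject most candidate coordinates, and this is the source of the factor $\log(1/\delta)$.

**Theorem 4.** *Let $\delta\le1/25$ and $\alpha\le\delta^2\log(1/\delta)/21000$. For every integer $1\le j\le(1-\delta)N$, a randomized algorithm using $O(NP)$ real operations finds w.h.p. a collision at Hamming distance $j$. If $j\ge\delta N$ and $N$ is large, any two of its possible outputs are at distance at most $\delta$.*

For $|q|\le1-2\delta$ the attack therefore has $p_{\rm unst}=0$ at $\xi=\delta$. Thus Theorem 3 is sharp up to the constant $C_0$ within the class of algorithms that it covers.

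## VI. Conclusions

In the strong hashing limit, the collision space of the SWP has the thresholds (4) and (6). At small fixed $\delta$, stable algorithms stop finding collisions at a density of order $\delta^2\log(1/\delta)$.

Our proofs assume Gaussian data, and Theorem 2 improves on (2) only for large $m$. The exact $m$-OGP threshold for small $m$ remains open. So does the conjecture of [1] that the hash function resists all polynomial-time algorithms.

## References

1. M. Benedetti, A. Bogdanov, E. M. Malatesta, M. Mézard, G. Perrupato, A. Rosen, N. I. Schwartzbach, R. Zecchina, *Are neural networks collision resistant?*, Phys. Rev. X 16, 021051 (2026), arXiv:2509.20262.
2. D. Gamarnik, *The overlap gap property: a topological barrier to optimizing over random structures*, PNAS 118 (2021).
3. D. Gamarnik, E. C. Kızıldağ, W. Perkins, C. Xu, *Algorithms and barriers in the symmetric binary perceptron model*, FOCS 2022.
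4. M. Benedetti et al., *Collision resistance of single-layer neural nets*, arXiv:2606.03807.
5. M. Benedetti et al., *Overlap gap and computational thresholds in the square wave perceptron*, arXiv:2506.05197.
6. N. Bansal, J. Spencer, *On-line balancing of random inputs*, Random Struct. Algorithms 57 (2020).
7. E. M. Malatesta, G. Perrupato, *A quenched theory of multi-overlap gaps*, arXiv:2612.40596.
8. B. Huang, M. Sellke, N. Sun, *Algorithmic threshold for high-dimensional projection pursuit I: general theory*, arXiv:2608.29416.
9. B. Aubin, W. Perkins, L. Zdeborová, *Storage capacity in symmetric binary perceptrons*, J. Phys. A 52 (2019).
10. A. S. Wein, *Optimal low-degree hardness of maximum independent set*, Math. Stat. Learn. 4 (2022).
11. G. Bresler, B. Huang, *The algorithmic phase transition of random $k$-SAT for low degree polynomials*, FOCS 2021.
12. B. Huang, M. Sellke, *Strong low degree hardness for stable local optima in spin glasses*, arXiv:2501.06427.
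13. G. Smirnov, R. Vershynin, *Discrepancy and Fisher information*, arXiv:2605.13107.
14. B. Derrida, *A generalization of the random energy model which includes correlations between energies*, J. Physique Lett. 46 (1985).

---

# Supplemental Material

## Appendix A: Gaussian fields on the circle

A vector or matrix is *ternary* if its entries lie in $\{0,\pm1\}$. In Appendices A–D, $\varepsilon$ denotes a quantity that may change from line to line. It tends to $0$ as $\delta\to0$ with the other constants fixed, uniformly in $N$.

If $X\sim\mathcal N(b,\sigma^2)$, then $X \bmod 1$ has density $\kappa(t)=1+2\sum_{n\ge1}e^{-2\pi^2n^2\sigma^2}\cos2\pi n(t-b)$. Comparing sums with integrals, and using $ve^{-v}\le1$ for the second bound, gives
$$\kappa\le1+0.4/\sigma,\qquad|\kappa''|\le3\sigma^{-3},\qquad|\kappa-1|\le3e^{-2\pi^2\sigma^2}\ \text{ if }\sigma\ge1.\tag{A1}$$
By splitting off an isotropic part, a Gaussian vector of fixed dimension with covariance $\succeq c\delta^{-2}I$ has density $1\pm\varepsilon$ modulo $1$. The next lemma handles degenerate covariances.

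Given ternary vectors $z_1,\dots,z_k$, the *pattern* of coordinate $i$ is $(z_{1i},\dots,z_{ki})$. Given $\nu>0$, a pattern is *heavy* if it occurs at least $\nu N$ times.

**Lemma 1.** *Fix $k$ and $\nu$, and let $L\subseteq\mathbb R^k$ be the span of the heavy patterns. The law of $(h_\mu(z_1),\dots,h_\mu(z_k))$ modulo $2$ is within a factor $1\pm\varepsilon$ of a law that is invariant under translations by $L$.*

*Proof.* Grouping coordinates by pattern, the vector equals $\sum_\omega t_\omega\omega$ with independent Gaussian coefficients $t_\omega$. A heavy coefficient has variance at least $\nu/\delta^2$. Replace each heavy coefficient by a uniform variable modulo $2$. By (A1) this changes the law by a factor $1\pm\varepsilon$. The new law is invariant under adding any real multiple of a heavy pattern. ∎

## Appendix B: A second moment criterion

Fix $n\le N$ coordinates and a ternary $N\times k$ matrix $M_0$ whose other rows vanish. Let $\mathcal O$ be its orbit under permutations and sign changes of these $n$ rows. For $M\in\mathcal O$, let $h_\mu(M)\in\mathbb R^k$ list the fields of its columns.

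For a rational subspace $V\subseteq\mathbb R^k$, let $\mathcal O_V$ be the set of restrictions $M|_V$ of the linear maps $M\in\mathcal O$. By Stirling's formula, $\log|\mathcal O_V|=nH_V+O(\log N)$. Here $H_V$ is the entropy of the restriction to $V$ of a random one of the $n$ rows, taken with a random sign.

For a probability density $F$ on $\mathbb R^k/\mathbb Z^k$, let $F_V$ be its average along the subtorus $V^\perp$, and put $I_V(F)=\int F_V\log F_V$.

**Lemma 2.** *Fix $k,\alpha,\gamma,K>0$. Let $F_1,\dots,F_P$ be even probability densities with $\int F_\mu^2\le K$. Suppose that $M_0^\top M_0\succeq\gamma NI$ and*
$$\sum_\mu I_V(F_\mu)\le\log|\mathcal O_V|-\gamma N\quad\text{for every rational }V\ne0.\tag{B1}$$
*Then for small $\delta$, with probability at least $1-\varepsilon-o(1)$, some $M\in\mathcal O$ has $F_\mu(h_\mu(M))>0$ for all $\mu$. The bounds are uniform in $M_0$ and the $F_\mu$.*

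*Proof.* For a set $\mathcal H$ of pattern pairs $(\omega,\omega')\in\{0,\pm1\}^{2k}$, define
$$V(\mathcal H)=\{v:\ \text{there is }u\text{ with }v^\top\omega'=u^\top\omega\text{ for all }(\omega,\omega')\in\mathcal H\}.$$
This gives finitely many rational subspaces. Taking orthogonal complements shows that $\{0\}\times V(\mathcal H)^\perp\subseteq\operatorname{span}\mathcal H$.

Call $M$ *typical* if $\prod_\mu F_{\mu,V}(h_\mu(M))\le|\mathcal O_V|e^{-\gamma N/2}$ for every nonzero $V$ of this form. Let
$$w(M)=\prod_\mu\frac{F_\mu(h_\mu(M))}{\mathbb EF_\mu(h_\mu(M))},\qquad Z=\frac1{|\mathcal O|}\sum_{M\in\mathcal O}w(M)\mathbf 1\{M\text{ typical}\}.$$
Each denominator in $w(M)$ is $1\pm\varepsilon$.

*First moment.* Under the law of $A$ tilted by $w(M)$, the fields $h_\mu(M)$ are independent, with densities $(1\pm\varepsilon)F_\mu$ modulo $1$. Also $\int F_\mu\log^2F_{\mu,V}\le1+K$, because $t\log^2t\le1+t^2$. So $\sum_\mu\log F_{\mu,V}(h_\mu(M))$ has mean at most $\sum_\mu I_V(F_\mu)+\varepsilon N$ and variance $O(N)$. By (B1) and Chebyshev's inequality, $\mathbb EZ\to1$.

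*Second moment.* Take $M,M'$ independent and uniform in $\mathcal O$. Put $\Sigma=M_0^\top M_0/N$ and $R=M^\top M'/N$. The row signs are uniform, so each $\sqrt N R_{ij}$ is $1$-sub-Gaussian. We split $\mathbb EZ^2$ according to the size of $R$.

Suppose first that $\|R\|_F\le\gamma/2$. Write $\delta h_\mu(M)=g+\zeta$ and $\delta h_\mu(M')=g'+\zeta'$, where all four Gaussian vectors have covariance $\Sigma/2$. The pair $g,g'$ has cross-covariance $R$, and $\zeta,\zeta'$ are independent of each other and of $(g,g')$.

Averaging the $\mu$th factor of $w(M)$ over $\zeta$ gives an even function of $g$, with mean $1$ and values $1\pm\varepsilon$. Its Hermite expansion has no linear term, and the canonical correlations of $g,g'$ are at most $2\|R\|_F/\gamma$. Hence
$$\mathbb E_A\, w(M)w(M')\le(1+\varepsilon\|R\|_F^2)^P .$$
By Hölder's inequality and the sub-Gaussian bound, these pairs contribute at most $1+\varepsilon$.

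For the other pairs, apply Lemma 1 to the $2k$ columns of $(M,M')$. Let $\mathcal H$ be the set of heavy patterns and $V=V(\mathcal H)$. At the cost of a factor $(1+\varepsilon)^P$, we may average each $h_\mu(M')$ along $V^\perp$ with $h_\mu(M)$ fixed. This replaces $F_\mu$ by $F_{\mu,V}$ in $w(M')$, and it preserves the typicality condition for $V$.

- If $V=0$, the expectation over $A$ is at most $(1+\varepsilon)^P$. Also $\Pr[\|R\|_F>\gamma/2]\le2k^2e^{-\gamma^2N/(8k^2)}$.
- If $V\ne0$, typicality of $M'$ bounds the expectation over $A$ by $(1+\varepsilon)^P|\mathcal O_V|e^{-\gamma N/2}$. Given $M$ and $\mathcal H$, the restriction $M'|_V$ is determined outside at most $9^k\nu N$ rows. For small $\nu=\nu(k,\gamma)$ this leaves at most $e^{\gamma N/4}$ possibilities. Since $M'|_V$ is uniform on $\mathcal O_V$, each such $\mathcal H$ has probability at most $e^{\gamma N/4}/|\mathcal O_V|$.

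For small $\delta$ both cases contribute $o(1)$. Thus $\mathbb EZ^2\le1+\varepsilon+o(1)$, and the lemma follows from $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

## Appendix C: The existence threshold

We prove Theorem 1 for $q\ge0$. For $q<0$, exchange $s$ with $d$ and $\Lambda$ with $1-\Lambda=\Lambda(\cdot+\frac12)$. This preserves (3) and the evenness of all densities used below.

Let $H_d=H_B+\rho\log2$ and $b=(1-\rho)\log2$. Let $\alpha^\circ$ be the minimum in (4), attained at $u$. The convex function $v\mapsto H_d+vb-\alpha^\circ\log(1+v)$ is nonnegative on $(0,1]$ and vanishes at $u$. Therefore
$$\alpha^\circ\log(1+u)=H_d+ub,\qquad\alpha^\circ\ge(1+u)b,\ \text{ with equality if }u<1.\tag{C1}$$
The same convexity shows that $u=1$ is optimal exactly when $\alpha_c^{\rm a}\ge2b$. This is the last claim of the theorem.

### 1. Upper bound

Fix $d$ and condition on $h(d)$. There are $e^{bN+o(N)}$ choices of $s$, and each $h(s)$ is independent of $h(d)$. By (3), some $s$ completes a collision with probability at most $\min(1,Y)\le Y^u$, where
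$$Y=e^{bN+o(N)}(1+\varepsilon)^P\prod_\mu\big(1-\Lambda(h_\mu(d))\big).$$
Take expectations and sum over the $e^{H_dN+o(N)}$ choices of $d$. A collision exists with probability at most $e^{(H_d+ub)N+o(N)}\big((1+\varepsilon)/(1+u)\big)^P$. This tends to $0$ if $\alpha>\alpha^\circ$ and $\delta$ is small.

### 2. Lower bound

Let $\alpha<\alpha^\circ$. We apply Lemma 2 to $M_0=(s,d)$, with $n=N$ and every $F_\mu$ equal to
$$F(S,D)=(1+u)(1-\Lambda(D))^{u-1}\,\mathbf 1\{\Lambda(D)<\Lambda(S)\}.$$
This is an even, square-integrable density. It suffices to check $\alpha^\circ I_V(F)\le H_V$ for all $V\ne0$, where $H_V$ now denotes the limiting entropy. We identify a line $V$ with a linear form in $s,d$.

- *The plane.* Here $H_V=H_d+b$ and $I_V=\log(1+u)+\frac{1-u}{1+u}$. By (C1), $\alpha^\circ I_V=H_V$.
- *A line other than $d$, $s$, $s\pm d$.* Such a form determines both $s$ and $d$, so $H_V$ is as for the plane. By Jensen's inequality $I_V$ is no larger.
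- *The form $d$.* Here $H_V=H_d$ and $I_V=\log(1+u)-\frac u{1+u}$. By (C1), $\alpha^\circ I_V\le H_d$.
- *The forms $s$ and $s\pm d$.* Here $H_V\ge\log2$. Put $f(t)=\frac{1+u}u\big(1-(1-t)^u\big)$. The marginal density of $S$ is $f(\Lambda(S))$. On the line $S+D=t\in(0,1)$, the support of $F$ is $\frac{t-1}2<D<\frac t2$. So the marginal density of $S+D$ is $\frac12(f(t)+f(1-t))$, and the same holds for $S-D$. In all three cases $I_V\le\int_0^1 f^2-1=1/(1+2u)$. If $u<1$, then $\alpha^\circ I_V\le b<\log2$. If $u=1$, then $\alpha^\circ\le2$ gives $\alpha^\circ I_V\le2/3<\log2$.

So a collision of overlap $q$ exists with probability at least $1-\varepsilon-o(1)$. ∎

## Appendix D: The overlap gap threshold

### 1. Proof of Theorem 2(a)

Put $\tau=e^{-H_*/\alpha}/6$. Let $\mathcal G$ be the event that every pair of overlap $q$ satisfies
$$\sum_\mu\Lambda(h_\mu(d))\ge\tau P\quad\text{and}\quad\sum_\mu\big(1-\Lambda(h_\mu(s))\big)\ge\tau P.$$
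For small $\delta$ the summands are independent with densities at most $2$. A given vector therefore violates its inequality with probability at most $(2\tau P)^P/P!\le(2e\tau)^P$. There are at most $e^{NH_*+o(N)}$ vectors $s$, and at most that many vectors $d$. Since $2e<6$, the event $\mathcal G$ holds w.h.p.

Take the window $[1-\beta-\frac\beta{2m},\,1-\beta]$. Choose $\beta=\beta(m)>0$ so small that at most $4^Ne^N$ tuples of $m$ pairs have all their external overlaps in it. Fix such a tuple, with internal overlaps $q$. Its $m\times m$ matrix of external overlaps is $\succeq\frac\beta2I$.

Apply Lemma 1 to $x_1,y_1,\dots,x_m,y_m$ with $\nu=\beta4^{-m}/(4m)$. The coordinates whose patterns are not heavy contribute at most $\beta/4$, in operator norm, to the overlap matrix. Hence the $x$-parts and the $y$-parts of the heavy patterns together span $\mathbb R^m$, and $\dim L\ge m/2$.

Let $L_a$ consist of the vectors of $L$ that vanish on the pairs $1,\dots,a-1$. Call $a$ *free* if $L_a\ne L_{a+1}$. The dimension drops by at most $2$ at each step, so at least $m/4$ indices are free. For free $a$, choose $v^a\in L_a$ whose two components on pair $a$ are coprime integers $(n,n')$.

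Translate the fields of row $\mu$ by $tv^a$, with $t$ uniform in $[0,2]$. This leaves the earlier pairs unchanged. The probability over $t$ that pair $a$ receives equal labels is at most $1-Y_{a\mu}$, where
$$Y_{a\mu}=\begin{cases}\Lambda(h_\mu(d_a))&\text{if }n=n',\\ 1-\Lambda(h_\mu(s_a))&\text{if }n=-n',\\ 1/3&\text{otherwise.}\end{cases}$$
The first two cases follow from (3). For the third, use the Fourier series $\frac4\pi\sum_{j\text{ odd}}j^{-1}\sin\pi jt$ of the square wave. Two shifted square waves with coprime frequencies $n,n'$ have correlation $0$ if $nn'$ is even, and at most $1/|nn'|\le1/3$ otherwise.

In each case the translation does not change $Y_{a\mu}$, and $(1-Y)e^Y\le1$. Averaging over these translations, from the last free index to the first, gives
$$\mathbb E\prod_{a\text{ free}}\mathbf 1\{\text{pair }a\text{ agrees in row }\mu\}\,e^{Y_{a\mu}}\le1+\varepsilon.$$
On $\mathcal G$ we have $\sum_\mu Y_{a\mu}\ge\tau P$ for each free $a$. The rows are independent, so the probability that $\mathcal G$ holds and all $m$ pairs collide is at most $(1+\varepsilon)^Pe^{-\tau Pm/4}$. By hypothesis $\alpha\tau m/4\ge3>1+\log4$. A union bound over the tuples finishes the proof. ∎

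### 2. Proof of Theorem 2(b)

As in Appendix C we may assume $q\ge0$, so $\rho\le1/2$. Let $p\in(0,1)$. We find, with probability at least $1/2$, a tuple of $m$ collisions with external overlaps $p+o(1)$. The requirements on $m$ and $\delta$ will not depend on $p$, so this excludes every window. Note that $\alpha\to0$ as $m\to\infty$.

*Case $p\ge1-\rho/2$.* Reserve $\lfloor\zeta N\rfloor$ coordinates. Choose $\zeta<\rho/2$ so small that the other coordinates support at least $e^{(1-\gamma/2)H_*N}$ ternary vectors $s$ of the required weight. Put $\tau=1/(4m)$. For large $m$ we have $\alpha\log(1/\tau)<(1-\gamma/2)H_*$. Lemma 2, with $k=1$ and $F_\mu=\tau^{-1}\mathbf 1\{\Lambda>1-\tau\}$, gives an $s$ whose phases all exceed $1-\tau$.

On the unreserved coordinates outside the support of $s$, choose sign vectors $b_1,\dots,b_m$ with $b_a^\top b_{a'}=((\rho-\zeta)p'+o(1))N$ for $a\ne a'$. Any $p'\in[0,1]$ is possible, using independent signs of mean $\sqrt{p'}$. The set
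$$T_\mu=\{t:\ \Lambda(h_\mu(b_a)\pm t)\le1-\tau\ \text{ for all }a\text{ and both signs}\}$$
is symmetric and has measure at least $1-2m\tau=1/2$. It is independent of the reserved columns of $A$.

For large $m$ we have $\alpha<\zeta$. Lemma 2, with $F_\mu$ uniform on $T_\mu$, then gives a sign vector $z$ on the reserved coordinates with $h_\mu(z)\in T_\mu$ for all $\mu$. By (3), the pairs with $s_a=s$ and $d_a=b_a+z$ are collisions. Their external overlaps tend to $1-\rho+\zeta+(\rho-\zeta)p'$, which equals $p$ for a suitable $p'$.

*Case $p<1-\rho/2$.* Let $\pi_0$ give mass $(1-\rho)/2$ to each of $(\pm1,0)$ and mass $\rho/2$ to each of $(0,\pm1)$. Generate a random row $(s_a,d_a)_{a\le m}$ as follows. Draw a center from $\pi_0$. Independently for each $a$, copy the center with probability $\sqrt p$, and otherwise draw afresh from $\pi_0$.

Choose an $N\times2m$ matrix $M_0$ whose empirical row distribution tends to this law and whose $m$ pairs have the prescribed internal overlap. Its external overlaps are $p+o(1)$. Since $1-\sqrt p\ge\rho/4$, we have $M_0^\top M_0\succeq(\rho^2/4-o(1))NI$. Take
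$$F_\mu=\prod_{a}4\cdot\mathbf 1\{\Lambda(D_a)<\tfrac12<\Lambda(S_a)\}.$$

Let $\dim V=r\geq1$. The subtorus $V^\perp$ projects onto some $2m-r$ of the coordinates, so $F_{\mu,V}\le2^r$ and $I_V\le r\log2$.

For at least $r/2$ indices $a$, the space $V$ contains a form that involves pair $a$ and no later pair. Given the center and the earlier pairs, each of the four values of pair $a$ has probability at least $\rho^2/8$. Such a form therefore has conditional entropy at least $\rho^2/8$. The chain rule gives $H_V\ge r\rho^2/16-o(1)$.

So (B1) holds once $\alpha\log2<\rho^2/16$, and Lemma 2 gives the tuple. ∎

## Appendix E: Failure of stable algorithms

We first record a counting bound. Let $R\le1/2$. A ternary vector within distance $R$ of a given point differs from the ternary rounding of that point in at most $4R^2N$ places. So the number of such vectors is at most
$$e^{N\mathcal E(R)},\qquad\mathcal E(R)=4R^2\log\frac e{2R^2}.\tag{E1}$$

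### 1. Tests and witnesses

A *test* is a triple $(G,r,\theta)$, with $G:\mathbb R^2\to\mathbb R$ and $r,\theta>0$, such that $\mathbb Ee^{G(X,b)}\le e^\theta$ for every $b$ and every Gaussian $X$ of any mean and of standard deviation at least $r/\delta$. It is *effective* if $r\le1/8$ and $12\,\mathcal E(4r)\le\alpha\theta$.

A *witness* for the test and the matrix $A$ is a pair $(z,w)$ of orthogonal ternary vectors with
$$|z|\ge2r,\qquad|w|\le r,\qquad\sum_\mu G(h_\mu(z),h_\mu(w))\ge2\theta P.$$

**Lemma 3.** *Under the hypotheses of Theorem 3 there is a finite list of effective tests, independent of $N$, with the following property. Each test is attached to one of the pairs $(x,0)$, $(y,0)$, $(s,0)$, $(d,0)$, $(s,d)$. For large $N$, with probability at least $1-2e^{-\alpha N/200}$, every collision of overlap at most $q$ has a test whose attached pair is a witness. If $q\le1-72\delta^2$, all tests in the list have $r=3\delta$.*

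*Proof.* **Collisions with $|d|\ge6\delta$.** For a fixed row write $\Lambda_z=\Lambda(h_\mu(z))$. Reducing the fields of $s$ and $d$ to $[0,\frac12]$ shows that $|\Lambda_s-\Lambda_d|=\min(\Lambda_x,\Lambda_y)$. Put $\phi(t)=(\frac12-t)_+$. For a collision, (3) gives $\Lambda_s-\Lambda_d\ge\frac12-\phi(\Lambda_x)-\phi(\Lambda_y)$, that is,
$$(\Lambda_s-\tfrac12)+(\tfrac12-\Lambda_d)+(\phi(\Lambda_x)-\tfrac18)+(\phi(\Lambda_y)-\tfrac18)\ge\tfrac14.$$
So one of the four terms has sum at least $P/16$ over the rows.

Each term is a periodic function $\psi$ of one field, with mean zero on the circle and range of length at most $1$. By Hoeffding's lemma and (A1), $(\psi/8,\,3\delta,\,1/256)$ is a test. It is effective if $C_0$ is large and $\delta_0$ is small.

We thus obtain a witness, unless the large sum is the first one and $|s|<6\delta$. Now
$$\Lambda(t)=\tfrac12-\tfrac4{\pi^2}\textstyle\sum_{n\ge1\text{ odd}}n^{-2}\cos2\pi nt$$
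has mean at most $\frac12$ under any centered Gaussian. For a fixed $s$, the first sum therefore reaches $P/16$ with probability at most $e^{-P/128}$. By (E1) and effectiveness, at most $e^{\alpha N/3072}$ ternary vectors have norm below $6\delta$. The exception has probability at most $e^{-\alpha N/200}$.

**Collisions with $|d|<6\delta$.** These occur only if $q>1-72\delta^2$. Put $\sigma=|d|/\delta$, and define $J$ by $\sigma/60<2^{-J}\le\sigma/30$. Since $|d|^2\ge(1-q)/2$, only finitely many $J$ occur.

By (A1), a row has $\Lambda_d\le2^{-J}$ with probability less than $1/4$. Hoeffding's inequality and the same union bound show that, outside probability $e^{-\alpha N/200}$, every such $d$ has at least $P/2$ rows with $\Lambda_d>2^{-J}$.

Let $n_j$ count the rows with $\Lambda_d>2^{-J}$ and $\Lambda_s\le2^{-j}$. Then $n_0\ge P/2$, and $n_J=0$ by (3). Put $\lambda_j=1/(4(j+1)(j+2))$, so that $\sum_{j\ge0}\lambda_j=1/4$. Let $j<J$ be the first index with $2n_{j+1}\le(1-2\lambda_j)n_j$. By minimality,
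$$n_j\ge2^{-j}n_0\prod_{i<j}(1-2\lambda_i)\ge2^{-j}P/4.$$
Define
$$g(S,D)=\mathbf 1\{\Lambda(D)>2^{-J}\}\big(\mathbf 1\{\Lambda(S)\le2^{-j}\}-2\cdot\mathbf 1\{\Lambda(S)\le2^{-j-1}\}\big),$$
$$G=\lambda_jg-\lambda_j^2g^2,\qquad r_j=30\,\delta\,(4^{-j}/\lambda_j)^{1/3},\qquad\theta_j=\lambda_j^22^{-j}/8.$$

*This is a test.* Put $a=2^{-j-1}$. On $[-\frac12,\frac12]$, the function $g(\cdot,D)$ is even, bounded by $1$, supported in $[-a,a]$, and has integral zero. Expand the density of $X\bmod 1$ to second order at $0$. By (A1),
$$\mathbb Eg(X,D)\le a^3(\delta/r_j)^3\le\lambda_j2^{-j}/8.$$
Since $e^{t-t^2}\le1+t$ for $|t|\le\frac12$, it follows that $\mathbb Ee^G\le1+\theta_j$.

*The pair $(s,d)$ is a witness.* The sum of $G$ over the rows is
$$\lambda_j(n_j-2n_{j+1})-\lambda_j^2n_j\ge\lambda_j^2n_j\ge2\theta_jP.$$
Also $|d|<60\delta2^{-J}\le30\delta2^{-j}\le r_j\le60\delta$, and $|s|\ge2r_j$ for small $\delta$.

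*The test is effective.* With absolute constants $C_1,C_2$,
$$\frac{\mathcal E(4r_j)}{\theta_j}\le C_1\delta^2\,2^{-j/3}(j+2)^{16/3}\big(j+\log(1/\delta)\big)\le C_2\delta^2\log(1/\delta).$$
This bound is uniform in $j$ and $J$, so $C_0$ does not depend on $q$. ∎

### 2. Forbidden ladders

Fix an effective test, and let $k$ be the least even integer with $k\ge8/(\alpha\theta)$. Let $1/N\le\eta\le1$ and $T=\lceil1/\eta\rceil$. Let $A_0,A_1,\dots$ be the stationary Markov chain whose step is $A\mapsto A'$.

A *ladder* consists of times $0=t_0\le\dots\le t_k$ with gaps at most $T$, and witnesses $(z_i,w_i)$ for $A_{t_i}$, subject to two conditions. For $1\le i\le k$, let $W_i$ be the span of $z_0,w_0,\dots,z_{i-1},w_{i-1}$. We require:

- **(near)** $\operatorname{dist}(z_i,W_i+\mathbb Rw')\le2r$ for some ternary $w'$ with $|w'|\le r$.
- **(fresh)** $\operatorname{dist}(z_i,W_i+\mathbb Rw_i)\ge r$, or $t_i-t_{i-1}=T$.

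Taking all $t_i=0$ and $w_i=0$ gives the single-instance gap described in Section III.B.

**Lemma 4.** *For large $N$, uniformly in $\eta$, a ladder exists with probability at most $e^{-N}$.*

*Proof.* We first count the candidates. There are at most $9^N$ choices of $(z_0,w_0)$. At step $i$ there are at most $N+1$ choices of $t_i$ and $e^{2N\mathcal E(r)}$ choices of $(w',w_i)$. The unit ball of $W_i+\mathbb Rw'$ has a $2r$-net of size at most $(1+1/r)^{2k+1}$, and $z_i$ is within $4r$ of this net. By (E1), step $i$ has at most $O(N)e^{3N\mathcal E(4r)}\le O(N)e^{\alpha\theta N/4}$ choices.

Fix a candidate. Condition on the fields of the earlier steps and on the field of $w_i$ in $A_{t_i}$. The coordinates of the field of $z_i$ are then independent Gaussians. We claim that their standard deviation is at least $r/\delta$.

In the first case of (fresh), consider the component of $z_i$ orthogonal to $W_i+\mathbb Rw_i$. Its field is independent of everything we conditioned on, and its norm is at least $r$.

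In the second case, write $A_{t_i}=e^{-\eta T}A_{t_{i-1}}+\sqrt{1-e^{-2\eta T}}\,B$. Since $z_i\perp w_i$, the vector $Bz_i$ is independent of the past and of $Bw_i$. It contributes variance at least $(1-e^{-2})4r^2/\delta^2$. This proves the claim.

By Markov's inequality and the definition of a test, $(z_i,w_i)$ is a witness with conditional probability at most $e^{-\theta P}$. For large $N$, the expected number of ladders is at most $9^Ne^{-k\alpha\theta N/2}\le e^{-N}$. ∎

### 3. Proof of Theorem 3

Let $3\xi$ be the smallest $r$ in the list of Lemma 3. By concavity of the square root, it suffices to treat deterministic algorithms. We may assume $\eta\ge1/N$, since otherwise (7) is trivial for large $C$.

When the algorithm succeeds on $A$, select the lexicographically first collision that certifies success. Fix a test from the list. Let $E$ be the set of $A$ for which the algorithm succeeds and the attached pair $(z(A),w(A))$ of the selected collision is a witness.

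Call a step $(A,A')$ *good* if $A,A'\in E$ and $|\mathcal A(A)-\mathcal A(A')|\le\xi$. In a good step the two selected collisions are within $3\xi$ of each other, so $|z(A)-z(A')|\le r$.

If the first $kT$ steps of the chain are good, there is a ladder. Indeed, let $t_i$ be the first time after $t_{i-1}$ at which (fresh) holds for $(z(A_t),w(A_t))$. At time $t=t_i-1$, the vector $z(A_t)$ either lies in $W_i$ or is within $r$ of $W_i+\mathbb Rw(A_t)$. So (near) holds at time $t_i$.

Let $Q$ be the transition operator of the chain restricted to good steps. It is self-adjoint, and $kT$ is even. Jensen's inequality for its spectral measure, followed by Lemma 4, gives
$$\langle1,Q1\rangle^{kT}\le\langle1,Q^{kT}1\rangle\le e^{-N}.$$
The Gaussian noise operator is positive semidefinite and fixes constants, so $\Pr[A,A'\in E]\ge\Pr[E]^2$. Hence $\langle1,Q1\rangle\ge\Pr[E]^2-p_{\rm unst}(\eta)$. Since $T\le2/\eta$,
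$$\Pr[E]^2\le p_{\rm unst}(\eta)+e^{-\eta N/(2k)}.$$
Take square roots, sum over the tests, and add the exceptional probability in Lemma 3. This proves (7). ∎

### 4. Proof of the Corollary

(i) The entries of $A-A'$ are independent Gaussians of variance at most $2\eta$. So $\|A-A'\|_{\rm op}\le(2+\sqrt\alpha)\sqrt{2\eta N}$ outside probability $e^{-N/2}$. Apply (7) with $\eta$ a small constant multiple of $L^{-2}$.

(ii) For degree at most $\Delta\geq1$, the Hermite expansion gives $\mathbb E|\mathcal A(A)-\mathcal A(A')|^2\le2\eta\Delta\,\mathbb E|\mathcal A(A)|^2$. So $p_{\rm unst}(\eta)=O(\eta\Delta)$. Apply (7) with $\eta=(N\Delta)^{-1/2}$. ∎

## Appendix F: The algorithmic attack

Put $\ell=\delta\sqrt N/16$, $\omega=\pi/(2\ell)$ and $\chi(t)=\cos(\omega t)\mathbf 1\{|t|<\ell\}$. Then $\Pi(X)=\prod_\mu\chi^2(X_\mu)/\ell$ is a probability density on the cube $(-\ell,\ell)^P$.

### 1. A confined walk with drift

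**Lemma 5.** *Assume the hypotheses of Theorem 4. Let $g_1,\dots,g_n\in\mathbb R^P$ be independent standard Gaussians, with $\delta N\le n\le N$. Fix $\beta\in\mathbb R^P$ with $\|\beta\|_\infty\le1/\ell$, and an integer $T\le\sqrt\delta\,n/2$. In $O(nP)$ operations one finds w.h.p., uniformly in $\beta$, a set $I$ of size $T$ with $\|\sum_{i\in I}g_i-T\beta\|_\infty<2\ell$.*

*Proof.* Start from $X\sim\Pi$. At step $i$ propose $X'=X+g_i-\beta$, and accept with probability $\min(1,R)$, where
$$R=\frac{\Pi(X')}{\Pi(X)}\,e^{2\beta^\top(X'-X)}.$$
This is a Metropolis–Hastings chain, so $X$ has law $\Pi$ at every step and never leaves the cube. The first $T$ accepted indices therefore form a suitable set $I$. It remains to count acceptances.

Let $Z$ be a standard normal variable. The function $\chi$ is the ground state of Brownian motion killed at $\pm\ell$, so $\mathbb E\chi(t+Z)\ge e^{-\omega^2/2}\chi(t)$. Given $X$, it follows that
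$$\mathbb E\sqrt R=e^{-\|\beta\|_2^2/2}\prod_\mu\frac{\mathbb E\chi(X_\mu+Z)}{\chi(X_\mu)}\ge e^{-\omega^2P}.$$
The derivative of $\chi^2$ is bounded by $\omega$ and is $2\omega^2$-Lipschitz on $\mathbb R$. Since $|\beta_\mu|\le\omega$,
$$\mathbb ER=\prod_\mu\frac{\mathbb E\chi^2(X_\mu+\beta_\mu+Z)}{\chi^2(X_\mu)}\le\exp\Big(2\omega^2\sum_\mu\chi^{-2}(X_\mu)\Big).$$

Call $X$ *regular* if $\sum_\mu\chi^{-2}(X_\mu)\le3P$. Under $\Pi$ the summands are independent with mean $2$, and their law does not depend on $N$. So $X$ is regular w.h.p. By stationarity and Markov's inequality, w.h.p. all but $o(n)$ steps start from a regular state.

At a regular state, Cauchy–Schwarz bounds the acceptance probability:
$$\mathbb E\min(1,R)\ge\frac{(\mathbb E\sqrt R)^2}{1+\mathbb ER}\ge\tfrac12e^{-8\omega^2P}\ge\tfrac12e^{-512\pi^2\alpha/\delta^2}\ge\tfrac12\delta^{1/4}\ge\sqrt\delta.$$
By Azuma's inequality, w.h.p. at least $\sqrt\delta\,n/2$ proposals are accepted. ∎

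### 2. Steering the phases

**Lemma 6.** *Assume the hypotheses of Theorem 4. Take a block of $n\ge\delta N$ columns of $A$, and a vector $v\in\mathbb R^P$ independent of them. In $O(nP)$ operations one finds w.h.p. a sign vector $z$ on the block, with exactly $T=\lceil4\ell^2\rceil$ negative entries, such that $\Lambda(h_\mu(z)+v_\mu)<1/2$ for all $\mu$.*

*Proof.* Let $a_1,\dots,a_n$ be the columns and $\bar a$ their mean. The required correction depends on $\bar a$, so we first decouple it from the proposals. Put $\varrho=-2T/(n-2T)\in(-1,0)$, sample a standard Gaussian $\zeta\in\mathbb R^P$, and set
$$\bar g=\varrho\bar a+\sqrt{(1-\varrho^2)/n}\;\zeta,\qquad g_i=a_i-\bar a+\bar g,\qquad b'=(n-2T)\bar a+2T\bar g.$$
The vector $\bar g$ has the same law as $\bar a$ and is independent of the centered columns $a_i-\bar a$. So the $g_i$ are independent standard Gaussians. By the choice of $\varrho$, the vector $b'$ is uncorrelated with $\bar g$, and hence independent of all the $g_i$.

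If $z$ is negative exactly on a set $I$ of size $T$, then $Az=b'-2\sum_{i\in I}g_i$. Choose $b$ with $\|b\|_\infty\le4\ell$ and $b/(8\ell)\equiv b'/(16\ell)+v \pmod 1$. Then
$$h(z)+v\equiv\frac{b-\sum_{i\in I}g_i}{8\ell}\pmod1.$$
Condition on $b$ and apply Lemma 5 with $\beta=b/T$. Every coordinate on the right is then smaller than $1/4$ in absolute value. ∎

### 3. Proof of Theorem 4

Suppose $j\ge\delta N$. Apply Lemma 6 to the first $j$ columns with $v=0$ to obtain $d$. Apply it to the other columns with all $v_\mu=\frac12$ to obtain $s$. Then $\Lambda(h_\mu(d))<\frac12<\Lambda(h_\mu(s))$ for all $\mu$. By (3), $(s+d,s-d)$ is a collision at Hamming distance $j$.

If a call fails, use all signs $+1$. Any two outputs then differ at no more than $4T$ indices. Their squared distance is at most $32T/N=\delta^2/2+o(1)$.

Suppose instead $j<\delta N$. Apply Lemma 5 to the first $\lfloor N/2\rfloor$ columns, with $\beta=0$ and $T=j$. Let $d$ be the indicator vector of the resulting set. Then $|h_\mu(d)|<1/8$ for all $\mu$. Let $s'$ be the indicator vector of the remaining columns of this half. Apply Lemma 6 to the second half with $v_\mu=h_\mu(s')+\frac12$, and put $s=s'+z$. Again (3) holds, and $(s+d,s-d)$ is a collision at Hamming distance $j$. ∎
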